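# A Doubly Logarithmic Competitive Ratio for Random-Order Virtual Circuit Routing in Well-Connected Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online congestion minimization when requests arrive in uniformly random order and each must be given a single path. On networks with $m$ edges, the known competitive ratio is $O(\log m/\log\log m)$, and the known near-optimal guarantees have an additive term of order $\log m$.

We improve both bounds exponentially for undirected networks of polylogarithmic edge connectivity. The loads are independent random variables in $[0,1]$. A request puts the same load on every edge of its path, and this load is observed after routing. Let $\Lambda$ be the optimal fractional congestion of the mean loads. For connectivity at least $\ln^{10}m$, we give a polynomial-time algorithm with expected congestion $O\big((1+\Lambda)\log\log m/\log\log\log m\big)$. It is therefore $O(\log\log m/\log\log\log m)$-competitive when the optimum is at least 1. For fixed $\varepsilon>0$ and connectivity $(\ln m)^{\Theta(1/\varepsilon)}$, we obtain $(1+\varepsilon)\Lambda+O(\log\log m)$.

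Relative to the fractional optimum, the first bound is tight on these networks, even offline. Without a connectivity assumption, every random-order algorithm has ratio $\Omega(\log\log m)$.

**Keywords and phrases** Online Algorithms, Random Order, Congestion Minimization

## 1 Introduction

A network that offers virtual circuits commits to a route for each connection before it knows the future traffic. It may not even know the volume of the current connection. A basic question is how much congestion this uncertainty causes.

**Stochastic Virtual Circuit Routing (SVCR) in undirected graphs.** We are given an undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and edge connectivity $\lambda$. Parallel edges are allowed. An adversary chooses $k$ requests. Request $i$ has terminals $o_i\ne d_i$ and a random load $X_i\in[0,1]$, and the loads are independent. The requests arrive in an independent, uniformly random order. When request $i$ arrives, the algorithm irrevocably chooses an $o_i$–$d_i$ path $P_i$ and then observes $X_i$. The goal is to minimize the expected congestion
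$$\mathbb E\Big[\max_{e}\sum_{i:\,e\in P_i}X_i\Big].$$

Let $OPT$ be the expected congestion of the best routing chosen with knowledge of all requests and all realized loads. Let $\Lambda$ be the minimum congestion of a fractional routing of the demands $\mu_i=\mathbb E X_i$. Averaging the optimal routings over the realizations shows that $\Lambda\le OPT$.

For deterministic loads, Raghavan and Thompson [19] gave an offline $O(\log m/\log\log m)$-approximation. Aspnes et al. [3] gave an $O(\log m)$-competitive algorithm for adversarial order, which is optimal even in undirected graphs [9].

In random order, the algorithms of Gupta and Molinaro [12] and Molinaro [17] are $(1+\varepsilon)$-competitive up to an additive term of order $\log m$. Building on [17], Thắng [21] obtained the ratio $O(\log m/\log\log m)$ for SVCR when the optimum is at least 1. That work allows directed graphs and edge-dependent loads, and it aims at non-adaptive routings. The distinction between adaptive and non-adaptive routing disappears for deterministic loads. Even for unit loads, we know of no better random-order bound on undirected graphs of polylogarithmic connectivity.

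The term $\log m$ in these bounds comes from controlling $m$ edges, each of which a single request can fill. It is usually removed by assuming that every *edge* is large compared with a request. We show that it becomes $\log\log m$ as soon as every *cut* is large.

### 1.1 Our Contribution and Approach

We give one polynomial-time algorithm with three parameters. It needs no knowledge of $k$, of $\Lambda$, or of the load distributions.

- If $\lambda\ge\ln^{10}m$, its expected congestion is
$$O\Big((1+\Lambda)\frac{\log\log m}{\log\log\log m}\Big).$$
So it is $O(\log\log m/\log\log\log m)$-competitive when $OPT\ge1$. Other parameters give $O(\Lambda+\log\log m)$ (Corollary 10).
- For fixed $\varepsilon\in(0,1]$ and $\lambda\ge(\ln m)^{10+2/\varepsilon}$, its expected congestion is $(1+O(\varepsilon))\Lambda+O(\varepsilon^{-3}\log\log m)$ for large $m$ (Corollary 11). Near-optimal routing thus begins at congestion of order $\log\log m$ instead of $\log m$.

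Shuffling the requests gives an offline $O(\log\log m/\log\log\log m)$-approximation for arbitrary deterministic loads when $\lambda\ge\ln^{10}m$ (Theorem 12). We prove a matching integrality gap on such graphs (Theorem 13). This shows tightness against $\Lambda$; we do not claim tightness against the integral optimum. Proposition 14 shows that our ratio is unattainable if either the random order or the connectivity assumption is dropped.

Our approach adds to $G$ a virtual tree that approximates its cuts. Each request takes a shortest path in the union of $G$ and the tree. The analysis has three ingredients.

1. The price of a real edge starts at a $1/\operatorname{polylog}m$ fraction of the price of its detour through the tree. This fraction grows exponentially with the load. The edge is therefore abandoned after load $O(\log\log m)$, with no union bound over edges.
2. The prices of tree edges come from a potential on cuts. A path could cross a large cut so often that this potential jumps. We show that a *shortest* path cannot do so, because the tree would offer a shortcut. Random order then makes the potential grow slowly.
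3. The resulting tree traffic is so light that it can be placed on real edges, online, with constant extra congestion per phase of the algorithm.

### 1.2 Further Related Works

Tree approximations of cuts were introduced by Räcke [18], and we use the construction of Harrelson, Hildrum and Rao [13]. Rao and Zhou [20] obtained a polylogarithmic approximation for offline edge-disjoint paths in graphs of connectivity $\Omega(\log^5 n)$. Our third ingredient follows them in exploiting connectivity through Karger's sampling theorem [15], and combines this with the exponential lengths of [3]. Bansal and Feldheim [7] used Räcke's trees for balanced allocation on well-connected graphs.

The price ceiling in our first ingredient resembles the admission rule of Awerbuch, Azar and Plotkin [5]. Exponential potentials in random order are developed in [1, 12, 17]. We split the input into interleaved streams, extending the odd/even device of [21].

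Andrews et al. [2] proved an $\Omega(\log\log n/\log\log\log n)$ integrality gap and hardness bound for undirected congestion minimization. Theorem 13 uses their high-girth method and adds high connectivity.

Eberle et al. [10] obtained $O(\log m/\log\log m)$ offline and $O(\log m)$ online guarantees for stochastic routing against adaptive policies. For random-order scheduling on $m$ unrelated machines, Im et al. [14] proved an $\Omega(\sqrt{\log m})$ lower bound, now known to be tight (see [6] and the references there). For graph balancing with a known arrival distribution, Bansal et al. [8] obtained a doubly logarithmic ratio.

## 2 Preliminaries

Put $L=\ln m$. In Sections 2 and 3 we assume that $\lambda\ge L^9$ and that $m$ exceeds a suitable absolute constant. For $U\subset V$, let $\delta(U)$ be the set of edges leaving $U$. For a function $\ell$ on edges, write $\ell(F)=\sum_{e\in F}\ell(e)$.

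An optimal fractional routing shows that all lengths $\ell\ge0$ satisfy
$$\sum_i\mu_i\operatorname{dist}_\ell(o_i,d_i)\le\Lambda\,\ell(E).\tag{1}$$
With unit lengths, this implies that every routing has expected congestion at most $m\Lambda$. So bounded $m$ needs no separate treatment in our competitive ratio.

Let $T$ be a tree with leaf set $V$. For an edge $f$ of $T$, let $\delta_f$ be the set of edges of $G$ whose ends lie in different components of $T-f$. Put $c_f=|\delta_f|\ge\lambda$. We use three published results.

▶ **Lemma 1** ([13]). *In polynomial time one can compute a tree $T$ with leaf set $V$ and the following property. Any demands between leaves that fit in $T$ with capacities $c_f$ can be routed fractionally in $G$ with congestion at most $\alpha$, where $1\le\alpha=O(L^2\ln L)$.*

▶ **Lemma 2** ([15]). *There is a constant $C_0$ with the following property. In an $n$-vertex graph of edge connectivity $\lambda'$, keep each edge independently with probability $p\ge C_0\ln n/\lambda'$. With probability at least $3/4$, every cut keeps between a $p/2$ and a $2p$ fraction of its edges.*

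▶ **Lemma 3** ([4, 16]). *Suppose that in an undirected $n$-vertex graph, the demand separated by each cut is at most $\sigma$ times the size of that cut. Then the demands can be routed fractionally with congestion $\gamma\sigma$, where $\gamma=O(\log n)$.*

Fix the tree of Lemma 1 and suppress its nodes of degree two. It then has $N\le2n\le m$ edges.

For $U\subset V$, let $C(U)$ be a minimum-capacity set of tree edges separating $U$ from $V\setminus U$. Applying Lemma 1 to a maximum flow in $T$ between these two sets gives
$$\sum_{f\in C(U)}c_f\le\alpha|\delta(U)|.\tag{2}$$

Call $F\subseteq E$ *sparse* if $|F\cap\delta_f|\le c_f/(2\alpha)$ for all $f$. The sets $\delta_f$ with $f\in C(U)$ cover $\delta(U)$. By (2), a sparse set contains at most half of every cut of $G$.

Set
$$p=\frac1{12\alpha L},\qquad \tau=L^{-7}.$$
For large $m$, we have $\tau\le p/(16\alpha\gamma)$ and $p\ge2C_0\ln n/\lambda$.

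▶ **Lemma 4.** *With probability at least $1-2^{-m}$, one can construct in polynomial time a family $\mathcal H$ of at most $2m$ subsets of $E$ such that:*

1. *every $H\in\mathcal H$ satisfies $|H\cap\delta_f|\le2pc_f$ for all $f$;*
2. *for every sparse $F$, some $H\in\mathcal H$ satisfies $|(H\setminus F)\cap\delta(U)|\ge\frac p4|\delta(U)|$ for all $U$.*

**Proof.** Draw $2m$ independent samples of $E$ at rate $p$, and discard those that violate the first property.

Fix a sparse $F$. The graph $G-F$ retains half of every cut. By Lemma 2, applied to $G$ and to $G-F$, each sample satisfies both properties for this $F$ with probability at least $1/2$. All samples fail with probability at most $2^{-2m}$. There are at most $2^m$ choices of $F$. ◀

We condition on the success of this preprocessing. If it fails, the algorithm takes an arbitrary path whenever it is stuck. This adds at most $m2^{-m}\Lambda$ to the expected congestion, which is absorbed in Corollaries 10 and 11.

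## 3 An $O(\log\log m/\log\log\log m)$-Competitive Algorithm in Random-Order Setting

### The reserve

We first describe the procedure that places tree traffic on real edges. We call it the *reserve*. It receives a sequence of *calls*, each a set of vertex pairs. It answers a call with an edge set $Q\subseteq E$ that connects every pair. It then learns a weight $w\in[0,1]$ and adds $w$ to its load $g_e$ on each $e\in Q$.

The *tree load* of a call on $f$ is $w$ times the number of its pairs separated by $f$.

The reserve maintains
$$u_f=\frac{g(\delta_f)}{c_f},\qquad \omega_f=\exp\Big(\frac{u_f}{2p}\Big),\qquad \rho(e)=\sum_{f:\,e\in\delta_f}\frac{\omega_f}{c_f},\qquad F=\{e:g_e\ge1\}.$$
Given a call, it chooses $H\in\mathcal H$ to minimize the sum of the $\rho$-distances of the pairs in $(V,H\setminus F)$. It returns the union $Q$ of the corresponding shortest paths.

▶ **Lemma 5.** *If the total tree load on every $f$ is at most $\tau c_f$, then the reserve serves every call and keeps $g_e<2$ on every edge. This holds for any order of the calls.*

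**Proof.** An edge is used only while $g_e<1$, so $g_e<2$ always holds. Let $S=\sum_f\omega_f$, which is initially $N$. We show by induction that each call can be served and leaves $S\le2N$.

Before a call, $S\le2N$ gives $u_f\le2p\ln(2N)\le1/(2\alpha)$. Since $|F\cap\delta_f|\le c_fu_f$, the set $F$ is sparse. By Lemma 4, some $(V,H\setminus F)$ is connected, so the call can be served.

The answer $Q$ lies in one member of $\mathcal H$, so each $u_f$ grows by at most $2p$. Using $e^x\le1+2x$ on $[0,1]$, we get
$$\Delta S\le\sum_f\omega_f\frac{w|Q\cap\delta_f|}{pc_f}=\frac wp\,\rho(Q).\tag{3}$$

Let primes denote values after this call. We have $u'_f\le2p(\ln(2N)+1)\le1/(2\alpha)$, so $F'$ is sparse. Let $H^*$ be the member of $\mathcal H$ that Lemma 4 provides for $F'$.

Regard each pair of each call so far as a demand with that call's weight. By (2), the demand separated by a cut $U$ is at most
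$$\tau\sum_{f\in C(U)}c_f\le\tau\alpha|\delta(U)|\le\frac{4\tau\alpha}p\,\big|(H^*\setminus F')\cap\delta(U)\big|.$$
By Lemma 3, the weighted sum of the $\rho'$-distances of these demands in $H^*\setminus F'$ is at most
$$\frac{4\gamma\tau\alpha}p\,\rho'(H^*)\le\frac{4\gamma\tau\alpha}p\cdot2pS'=8\gamma\tau\alpha S'.$$

Lengths and the set $F$ only grow. Hence every path in $H^*\setminus F'$ was available to each call so far, at no greater length. Summing (3) over these calls gives
$$S'-N\le\frac{8\gamma\tau\alpha}p\,S'\le\frac{S'}2.$$
Thus $S'\le2N$. ◀

### Algorithm

The parameters are $\varepsilon\in(0,1]$, $\kappa\in(0,L]$ and $\Gamma\ge2$. Define
$$Z=2\Gamma L,\qquad \eta=\frac{2Z}{\kappa\tau}=\frac{4\Gamma L^8}{\kappa},\qquad R=\lceil1/\varepsilon\rceil+1.$$
We assume that
$$\lambda\ge64\,\Gamma^2L^9/\varepsilon.\tag{4}$$

Arrivals are dealt in round-robin fashion to $R$ *streams*. Each stream has its own variables and its own reserve, and ignores the other streams.

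A stream works in *phases*. At the start of a phase, it empties its reserve, sets $\theta_e=1/\eta$ for each $e\in E$, and sets $t_f=0$ for each tree edge $f$. These variables determine
$$z_f=\frac{\eta\big(\kappa t_f+\theta(\delta_f)\big)}{c_f},\qquad \Phi=\sum_f\exp(z_f),\qquad \Psi=\ln\Phi.$$
Initially $z_f=1$, so $\Psi=1+\ln N\le2L$.

Let $G^+$ be the union of $G$ and $T$. Give each tree edge the length $\ell(f)=\exp(z_f)/c_f$. For $e\in E$, put
$$a_e=\sum_{f:\,e\in\delta_f}\ell(f),\qquad \ell(e)=\theta_ea_e.$$
Thus $a_e$ is the distance in $T$ between the ends of $e$.

The stream handles request $i$ as follows.

1. Find a shortest $o_i$–$d_i$ path $P$ in $G^+$.
2. Each maximal run of tree edges in $P$ joins two vertices of $V$. Submit these pairs as one call to the reserve, and receive $Q$.
3. Route the request on a simple $o_i$–$d_i$ path contained in $(P\cap E)\cup Q$.
4. Observe $X_i$ and report it as the weight of the call. Multiply $\theta_e$ by $1+\kappa X_i$ for each $e\in P\cap E$. Add $X_i$ to $t_f$ for each tree edge $f\in P$.
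5. If $\Psi>Z$, the phase is *completed* and a new one starts.

All lengths are positive, so $P$ is simple. Hence $t_f$ is exactly the tree load on $f$ of the calls in the current phase.

### Analysis

The first lemma shows that no request changes any $z_f$ by much, however many edges its path has.

▶ **Lemma 6.** *The path $P$ of Step 1 satisfies $\theta(P\cap\delta_f)\le8Z-1$ for every $f$. Consequently, a request increases each $z_f$ by at most $\varepsilon$.*

**Proof.** Fix $f$ and an endpoint $x$ of $f$. For $e\in\delta_f$, the tree path between the ends of $e$ passes through $x$. Both ends of $e$ are therefore within tree distance $a_e$ of $x$.

For $A>0$, consider the edges $e\in P\cap\delta_f$ with $A\le a_e<2A$. If there are any, take the minimal subpath of $P$ containing all of them. Its ends are at tree distance less than $4A$. It is a shortest path in $G^+$, so its length is less than $4A$. Each of the edges under consideration has length at least $\theta_eA$. Their $\theta$-values therefore sum to less than 4.

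In Step 1 we have $\Psi\le Z$, so $1/m\le a_e\le\exp(Z)$. This range is covered by at most $1+(L+Z)/\ln2$ intervals $[A,2A)$. Since $L\le Z/4$ and $Z$ is large,
$$\theta(P\cap\delta_f)\le4+\frac{5Z}{\ln2}\le8Z-1.$$

Finally, Step 4 gives
$$\Delta z_f=\frac{\eta\kappa X_i}{c_f}\Big(\mathbf 1[f\in P]+\theta(P\cap\delta_f)\Big).\tag{5}$$
This is at most $8Z\eta\kappa/\lambda=64\Gamma^2L^9/\lambda$, which is at most $\varepsilon$ by (4). ◀

▶ **Lemma 7.** *Every request is routed. One phase puts load at most $\frac{\ln\eta}{\ln(1+\kappa)}+3$ on each edge of $G$.*

**Proof.** By Lemma 6, $z_f\le Z+1\le2Z$ throughout a phase, including after its last request. Hence $t_f/c_f\le2Z/(\eta\kappa)=\tau$. By Lemma 5, the reserve serves every call and contributes less than 2 to each edge.

It remains to bound the load that $e$ receives as an edge of the paths $P$. Let $x$ be this load just before the last such use. Since $1+\kappa X\ge(1+\kappa)^X$ for $X\in[0,1]$, at that moment
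$$\theta_e\ge(1+\kappa)^x/\eta.$$
Also $\theta_e\le1$, as otherwise replacing $e$ by its tree path would shorten $P$. So $x\le\ln\eta/\ln(1+\kappa)$. The last use adds at most 1. ◀

Both lemmas hold for every arrival order. Randomness is needed only to bound the number of phases, and the right quantity to track is $\ln\Psi=\ln\ln\Phi$.

▶ **Lemma 8.** *Fix a position in the arrival sequence. Let $\Psi$ and $\Psi'$ be the potentials of its stream just before and just after Step 4. Then*
$$\mathbb E[\ln\Psi'-\ln\Psi]\le\frac{(1+\varepsilon)^2\kappa\Lambda}{k}.$$

**Proof.** For $0\le x\le\varepsilon\le1$ we have $e^x-1\le(1+\varepsilon)x$. Lemma 6, Equation (5) and the definition of the lengths give
$$\Phi'-\Phi\le(1+\varepsilon)\sum_f\exp(z_f)\,\Delta z_f=(1+\varepsilon)\,\eta\kappa X_i\,\ell(P).\tag{6}$$

Condition on the earlier requests of this stream and on their loads, but on nothing else. This fixes the lengths. The stream has seen fewer than $k/R$ requests. Its next request is uniform among all the others, of which there are at least $k(1-1/R)\ge k/(1+\varepsilon)$. Each of them still has its original load distribution.

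Distances in $G^+$ are at most distances in $G$. By (1),
$$\mathbb E[X_i\,\ell(P)]\le\frac{(1+\varepsilon)\Lambda}k\,\ell(E).$$
Moreover, since $z_f\le\Psi$,
$$\ell(E)=\sum_f\frac{\exp(z_f)}{c_f}\,\theta(\delta_f)\le\frac1\eta\sum_fz_f\exp(z_f)\le\frac{\Phi\Psi}\eta.$$

Substituting into (6) gives $\mathbb E[\Phi'-\Phi]\le(1+\varepsilon)^2\kappa\Lambda\,\Phi\Psi/k$. By concavity of $\ln\ln x$, we have $\ln\Psi'-\ln\Psi\le(\Phi'-\Phi)/(\Phi\Psi)$. The lemma follows. ◀

▶ **Theorem 9.** *Let $G$ be an undirected graph satisfying (4), with $m$ sufficiently large. Given successful preprocessing, the expected congestion of the algorithm in random order is at most*
$$\left(\frac{\ln(4\Gamma L^8/\kappa)}{\ln(1+\kappa)}+3\right)\left(R+\frac{(1+\varepsilon)^2\kappa\Lambda}{\ln\Gamma}\right).$$

**Proof.** Step 4 never decreases $\ln\Psi$. By Lemma 8, its total increase over all $k$ requests has expectation at most $(1+\varepsilon)^2\kappa\Lambda$.

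A completed phase takes $\Psi$ from at most $2L$ to more than $2\Gamma L$, so it accounts for an increase of at least $\ln\Gamma$. The expected number of completed phases is therefore at most $(1+\varepsilon)^2\kappa\Lambda/\ln\Gamma$. Each of the $R$ streams has at most one further phase. Lemma 7 finishes the proof. ◀

▶ **Corollary 10.** *On undirected graphs with $\lambda\ge\ln^{10}m$, suitable parameters give expected congestion*
$$O\Big((1+\Lambda)\frac{\log\log m}{\log\log\log m}\Big)$$
*in random order. The algorithm is then $O(\log\log m/\log\log\log m)$-competitive whenever $OPT\ge1$. Other parameters give expected congestion $O(\Lambda+\log\log m)$.*

**Proof.** Take $\varepsilon=1$ and $\Gamma=L^{1/4}$, so that (4) holds for large $m$. For $1\le\kappa\le L$, Theorem 9 gives
$$O\Big(\frac{\ln L+\kappa\Lambda}{\ln(1+\kappa)}\Big).$$
Choose $\kappa=\ln L$ for the first bound and $\kappa=1$ for the second. ◀

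▶ **Corollary 11.** *Fix $\varepsilon\in(0,1]$. On undirected graphs with $\lambda\ge(\ln m)^{10+2/\varepsilon}$ and $m$ large in terms of $\varepsilon$, suitable parameters give expected congestion $(1+O(\varepsilon))\Lambda+O(\varepsilon^{-3}\log\log m)$ in random order.*

**Proof.** Take $\kappa=\varepsilon$ and $\Gamma=L^{1/\varepsilon}$. For $L\ge64/\varepsilon$, condition (4) holds and $\ln\eta\le(1+9\varepsilon)\ln\Gamma$. Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, the first factor in Theorem 9 is at most $(1+O(\varepsilon))\ln\Gamma/\varepsilon$. Multiplying by the second factor gives the claim. ◀

## 4 Offline Routing and Lower Bounds

As in [21], an offline algorithm can create the random order itself.

▶ **Theorem 12.** *Congestion minimization with arbitrary positive deterministic loads has a randomized polynomial-time $O(\log\log m/\log\log\log m)$-approximation on undirected graphs with $\lambda\ge\ln^{10}m$.*

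**Proof.** Scale the loads so that the largest is 1. Then $OPT\ge\max(1,\Lambda)$. Shuffle the requests and apply Corollary 10. ◀

### Tightness against the fractional optimum

The first bound of Corollary 10 cannot be improved at $\Lambda\le1$, even offline and with far larger connectivity.

▶ **Theorem 13.** *For every large integer $q$, there is an undirected instance with unit loads, $\Lambda\le1$ and $\lambda\ge\exp(\Omega(\sqrt{\log m}))$, in which every routing has congestion at least $q=\Omega(\log\log m/\log\log\log m)$.*

**Proof.** Set
$$W=4q^2,\qquad D=16(8q)^q,\qquad K=48q^3WD,\qquad k_0=4(WDq^2)^K.$$

*A hypergraph on the requests.* Form $W$ *blocks*, each consisting of $Dk_0$ independent uniform $q$-subsets of $[k_0]$, called hyperedges.

A fixed set of at least $k_0/(4q)$ requests contains a random hyperedge with probability at least $(8q)^{-q}$. By the Chernoff bound, it contains fewer than $8k_0$ hyperedges of a given block with probability at most $\exp(-2k_0)$. The union bound over sets and blocks is below $1/4$.

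Let $I$ be the incidence graph of requests and hyperedges. Its expected number of cycles of length $2j$ is at most
$$k_0^j\,(WDk_0)^j\,(q/k_0)^{2j}=(WDq^2)^j.$$
So with probability at least $1/2$, it has at most $k_0$ cycles of length at most $2K$. Fix an outcome with both properties and delete a hyperedge from each such cycle. Now $I$ has girth greater than $2K$, and

> $(*)$ every set of at least $k_0/(4q)$ requests contains a hyperedge of every block.

Order the hyperedges so that each block is consecutive.

*The base graph $B$.* For each hyperedge $h$ and color $c\in[q]$, create an edge $e_{h,c}=h_c^-h_c^+$. Let $h_1<\dots<h_r$ be the hyperedges containing request $i$. For each color $c$, add the path
$$o_i,\ v_{i,c,0},\ (h_1)_c^-,\ (h_1)_c^+,\ v_{i,c,1},\ \dots,\ (h_r)_c^-,\ (h_r)_c^+,\ v_{i,c,r},\ d_i.$$
It uses the edges $e_{h_s,c}$, and its vertices $v_{i,c,s}$ are new and have degree two. Every non-terminal vertex has a color, and a walk can change color only at a terminal.

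Sending $1/q$ along each of these paths has congestion at most 1. The graph $B$ has at most $5q^2WDk_0$ edges.

*Short paths in $B$.* Map the vertices $h_c^\pm$ to $h$, and the vertices $o_j,d_j,v_{j,c,s}$ to $j$. Each edge of $B$ maps to an edge or a node of $I$.

Let $P$ be a simple $o_i$–$d_i$ path with at most $K$ edges. The ball $I_0$ of radius $K$ around $i$ in the bipartite graph $I$ is a tree. Its preimage $B_0$ contains $P$.

For any request $j\in I_0$ and any $s$, the $q$ vertices $v_{j,c,s}$ separate $B_0$ into two sides. One side consists of $o_j$, the earlier $v$-vertices of $j$, and the preimages of the branches of $I_0-j$ at the first $s$ hyperedges of $j$. The other side is the rest. No $v_{j,c,s}$ has two neighbors on the same side. This has two consequences.

- For every $s$, the path $P$ contains some $v_{i,c,s}$.
- Every cycle in $B_0$ contains a terminal. Indeed, a cycle passes through some $v_{j,c,s}$, hence also through some $v_{j,c',s}$ with $c'\ne c$.

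For $h\ni i$, let $B_h$ be the preimage of the branch of $I_0-i$ at $h$. Call $h$, and its block, *spoiled for $i$* if $P$ visits a terminal in $B_h$. The sets $B_h$ are disjoint, so each terminal on $P$ spoils at most one block.

Suppose $h$ is not spoiled. A maximal subpath of $P$ in $B_h$ has a single color $c$, and so it joins $h_c^-$ to $h_c^+$. By the second consequence, it is the edge $e_{h,c}$.

Now consider an unspoiled block. Start at a vertex $v_{i,c,s}\in P$ just before the hyperedges of $i$ in that block, and apply the last observation repeatedly. We find that $P$ uses $e_{h,c}$ for every $h\ni i$ in the block, with one common color $c$.

*Making the graph well connected.* Let $b=|V(B)|$. Erdős and Sachs [11] showed that $\Delta$-regular graphs of girth at least $g$ exist on $\Delta^{O(g)}$ vertices. Taking a double cover gives a $b^2$-regular bipartite graph of girth greater than $2K+2$ and size $b^{O(K)}$.

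Split each left node into $b$ nodes of degree $b$, and let $J$ be a connected component. If $J$ has $M$ left nodes, it has $M/b$ right nodes. The right nodes are the vertices of $G$. For each left node, place a copy of $B$ and its requests on the $b$ neighbors of that node.

Choose a spanning tree on the right nodes in which each edge joins two neighbors of some left node. For each edge of this tree, add $b$ parallel edges to the corresponding copy, and call that copy *touched*. Then $\lambda\ge b$ and $\Lambda\le1$. Fewer than $M$ edges were added, and fewer than $M/b\le M/8$ copies are touched.

A simple path of at most $K$ edges between two vertices of a copy stays in that copy. Otherwise $J$ would have a cycle of length at most $2K+2$.

*Counting.* Suppose that a routing has congestion below $q$. The graph $G$ has at most $6q^2WDk_0M$ edges, so the total length of the paths is at most $Kk_0M/8$. Thus at most $1/8$ of the $k_0M$ paths are longer than $K$. Some untouched copy therefore contains at least $3k_0/4$ of its own paths, each of length at most $K$.

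This copy has $2qk_0$ edges at its terminals. So these paths make at most $2q^2k_0=Wk_0/2$ terminal visits in total, and some block is spoiled for at most $k_0/2$ of them. At least $k_0/4$ requests keep one color throughout this block, and at least $k_0/(4q)$ keep the same color $c$. By $(*)$, they contain a hyperedge $h$ of the block. Then $e_{h,c}$ has load at least $q$, a contradiction.

*Size.* We have $K=q^{O(q)}$, $K\le\ln b\le K^{O(1)}$ and $\ln m=O(K\ln b)$. Hence $\ln\ln m=O(q\ln q)$ and $\ln\lambda=\Omega(\sqrt{\ln m})$. ◀

### The role of the two assumptions

The first part below adapts the classical nested-region lower bound (see [9]). The second follows by replication.

▶ **Proposition 14.** *Consider undirected instances with unit loads and $OPT=1$. Every randomized online algorithm has competitive ratio*

1. *$\Omega(\log m)$ in adversarial order, even when $\lambda\ge m^{1/3}$;*
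2. *$\Omega(\log\log m)$ in random order, when there is no connectivity assumption.*

**Proof.** A diamond of level 0 is an edge, whose ends are its poles. A diamond of level $j$ has two poles and two middle vertices, and each middle vertex is joined to each pole by a diamond of level $j-1$. It has $4^j$ edges, its poles are at distance $2^j$, and they are joined by $2^j$ edge-disjoint paths.

In a diamond of level $r$, choose a uniformly random nested chain of diamonds of levels $r,\dots,1$. Round $j$ consists of $2^{j-1}$ requests between the middle vertices of the chosen diamond of level $j$. Offline, each round can be routed through a pole that does not belong to the next diamond. This gives congestion 1.

Every path for round $j$ uses at least $2^j$ edges of the current diamond. So each round raises the average load of that diamond by at least $1/2$.

For the first part, present the rounds in decreasing order. Passing to a random subdiamond preserves the expected average load, so the expected congestion is at least $r/2$. The same holds after repeating every edge and every request $2^r$ times. Then $m=8^r$ and $\lambda\ge2^r$.

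For the second part, take $(2^r)!\,4^r$ independent copies of the original instance, sharing one pole. Independently for each copy, the rounds arrive in decreasing order with probability at least $1/(2^r)!$.

Condition on the order. In such a copy, the next subdiamond is hidden until its round begins. Given the entire past, it equals the most heavily loaded one (with ties broken by a fixed rule) with probability exactly $1/4$. These events are therefore independent over all levels and all such copies. With probability at least $1-1/e$, some copy arrives in decreasing order and always continues into its heaviest subdiamond. Its congestion is at least $r/2$, while $\log\log m=O(r)$.

In both parts, averaging over the chains yields a fixed hard instance. ◀

## 5 Conclusion

In undirected networks of polylogarithmic edge connectivity, random-order virtual circuit routing has a doubly logarithmic competitive ratio when the optimum is at least the load bound. Relative to the fractional optimum, our algorithm matches the best possible offline guarantee.

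Two questions remain open. For arbitrary undirected graphs, our results leave the random-order ratio between $\Omega(\log\log m)$ and $O(\log m/\log\log m)$. For well-connected graphs, we do not know whether an algorithm compared directly with the integral optimum can beat $\log\log m/\log\log\log m$.
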